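\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A short convergence proof for warm-started nested primal-dual iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Loris showed that the proximal gradient method still converges when each proximal step is replaced by a fixed number of warm-started dual iterations. A simpler proof of their theorem is given, for the same problems and the same step lengths. It rests on one inequality: relative to a solution, an approximate proximal step is nonexpansive up to a difference of two values of the dual objective. The textbook estimate for the inner loop bounds this difference by terms that telescope. The argument also yields their linear rate, extends it to strongly convex dual subproblems, and shows that the inner iterates need not be averaged.
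\end{abstract}

\section{Introduction}

Splitting methods minimize a convex function by handling each of its terms through a cheap operation, usually a gradient or a proximal operator. A common model in imaging is
\begin{equation}\label{eq:problem}
\min_{u\in\R^d} f(u)+g(Au)+h(u),
\end{equation}
with $f$ smooth, $A$ linear, and $g$ and $h$ possibly nonsmooth. For this problem the proximal gradient method \cite{CW} reads
\begin{equation}\label{eq:exact}
u_{n+1}=\prox_{\alpha h+\alpha g\circ A}(u_n-\alpha\nabla f(u_n)).
\end{equation}
The operator in (\ref{eq:exact}) seldom has a closed form, but it can be approximated by an inner loop acting on a dual problem \cite{BTtv,CDV}. The usual convergence theory then asks for increasingly accurate inner solutions, certified for instance by a duality gap \cite{CW,VSBV}.

Chen and Loris \cite{CL} proved that no such control is needed. Any fixed number of inner iterations suffices, provided that each inner loop resumes where the previous one ended. With a single inner iteration their method is that of Chen, Huang and Zhang \cite{CHZ}, which extends the algorithm of Loris and Verhoeven \cite{LV}. Inertial and variable metric versions were later analysed in \cite{BPR,ABDPR}.

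The proofs in \cite{CL,CHZ} estimate every primal and every dual update separately. In \cite{CL} a proximal inequality is applied seven times and five families of estimates are added. The mixed primal-dual inner products are then regrouped and absorbed by completing squares, and four families of residuals are shown to tend to zero.

In this note that computation is avoided by working with the function that the inner loop minimizes. Lemma~\ref{lem:key}, whose proof takes three lines, bounds the primal error by a difference of two values of this function. The classical proximal gradient inequality bounds that same difference by the decrease of the dual error. Chaining the two gives the descent estimate, with no mixed terms left to handle. The two classical estimates that we use are proved as well, and no result of \cite{CL} is assumed.

Several ingredients are borrowed. The reading of the inner loop as a dual proximal gradient method appears in \cite{CDV} and in \cite[Lemma~3]{CL}; in \cite{CL} it motivates the algorithm but does not enter the convergence proof. The weighted norm is that of \cite{CL}. Lemma~\ref{lem:key} is a perturbed form of the known bound of the primal error by the dual suboptimality, see e.g.\ \cite{BTdual}. The final limit point argument is the standard one for paracontractions \cite{EKN}.

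\section{The Nested Algorithm and its Dual Objective}

Throughout, $f:\R^d\to\R$ is convex with an $L$-Lipschitz gradient ($L>0$), the functions $h:\R^d\to\R\cup\{+\infty\}$ and $g:\R^{d'}\to\R\cup\{+\infty\}$ are proper, convex and lower semi-continuous, and $A:\R^d\to\R^{d'}$ is linear. Vectors carry the Euclidean norm, and $\|A\|$ is the operator norm (or any positive number if $A=0$). The Fenchel conjugate of $g$ is written $g^\ast$.

We take only the following elementary facts for granted \cite{Rock}. If $G$ is proper, convex and lower semi-continuous, then $\partial G$ is monotone, its inverse is $\partial G^\ast$, and $\prox_G(z)=\arg\min_x\frac12\|x-z\|^2+G(x)$ is characterized by
\begin{equation}\label{eq:prox}
p=\prox_G(z)\quad\Longleftrightarrow\quad z-p\in\partial G(p).
\end{equation}
Monotonicity then gives
\begin{equation}\label{eq:firm}
\|\prox_G(z)-\prox_G(z')\|^2\le\langle \prox_G(z)-\prox_G(z'),z-z'\rangle,
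\end{equation}
so that $\prox_G$ is $1$-Lipschitz.

Fix step lengths $\alpha,\beta>0$ and a number $m\ge1$ of inner iterations (called $k_{\max}$ in \cite{CL}), and write $P=\prox_{\alpha h}$. Algorithm~\ref{alg} states the method of \cite{CL} as the iteration of a map $T$. The warm start consists in passing $v^m$ on to the next outer step. The map $T$ is continuous, being composed of continuous maps.

\begin{algorithm}[ht]
\caption{The nested algorithm of Chen and Loris}\label{alg}
Starting from any $(u_0,v_0)$, iterate $(u_{n+1},v_{n+1})=T(u_n,v_n)$, where $T(u,v)$ is computed by
\begin{align*}
a&=u-\alpha\nabla f(u),\qquad v^0=v,\\
u^k&=P(a-\alpha A^Tv^k) &&(0\le k\le m),\\
v^{k+1}&=\prox_{\beta\alpha^{-1}g^\ast}(v^k+\beta\alpha^{-1}Au^k) &&(0\le k<m),\\
T(u,v)&=\Big(\frac1m\sum_{k=1}^m u^k,\ v^m\Big).
\end{align*}
\end{algorithm}

\begin{definition}
A pair $(\hat u,\hat v)$ is \emph{optimal} if $-\nabla f(\hat u)-A^T\hat v\in\partial h(\hat u)$ and $\hat v\in\partial g(A\hat u)$. Equivalently,
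\begin{equation}\label{eq:opt}
\hat u=P(\hat a-\alpha A^T\hat v)\quad\text{and}\quad A\hat u\in\partial g^\ast(\hat v),
\qquad\text{where }\hat a=\hat u-\alpha\nabla f(\hat u).
\end{equation}
\end{definition}

Adding the subgradient inequalities of $f$, $g$ and $h$ shows that $\hat u$ then solves (\ref{eq:problem}). Conversely, every solution belongs to an optimal pair whenever the sum and chain rules for subdifferentials apply, for example when $A$ maps a relative interior point of $\dom h$ to a relative interior point of $\dom g$ \cite[\S23]{Rock}. These rules are taken to hold in \cite{CL} (see Lemma~4 there), so assuming a solution in that paper means assuming an optimal pair. We state the hypothesis in the latter form. A remark at the end of Section~\ref{sec:results} shows that a solution alone would not be enough.

\begin{definition}
For $a\in\R^d$, the \emph{dual objective} is $D_a=\psi_a+\alpha^{-1}g^\ast$, where
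\[
\psi_a(v)=\alpha^{-2}\varphi(a-\alpha A^Tv),\qquad
\varphi(z)=\max_x\ \langle z,x\rangle-\tfrac12\|x\|^2-\alpha h(x).
\]
\end{definition}

The first assertion of the next lemma is due to Moreau \cite{Moreau}.

\begin{lemma}\label{lem:dual}
The function $\varphi$ is convex and $\nabla\varphi=P$. Hence $\psi_a$ is convex, its gradient is $\|A\|^2$-Lipschitz, and the inner loop is the proximal gradient method for $D_a$:
\[
v^{k+1}=\prox_{\beta\alpha^{-1}g^\ast}\big(v^k-\beta\nabla\psi_a(v^k)\big).
\]
\end{lemma}
\begin{proof}
The function $\varphi$ is a maximum of affine functions, attained at $x=P(z)$. So it is convex and $P(z)\in\partial\varphi(z)$. Using this at $z$ and at $z'$ gives
\[
0\le\varphi(z')-\varphi(z)-\langle P(z),z'-z\rangle\le\langle P(z')-P(z),z'-z\rangle\le\|z'-z\|^2 .
\]
Thus $\nabla\varphi=P$, and $\nabla\psi_a(v)=-\alpha^{-1}AP(a-\alpha A^Tv)$.
\end{proof}

\section{Convergence Results}\label{sec:results}

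We begin with two textbook estimates, see \cite[Theorem~2.1.5]{Nesterov} and \cite[Theorem~10.16]{Beck}. In both, $F$ is a convex function with an $\ell$-Lipschitz gradient ($\ell>0$), and
\[
B_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle\ge0 .
\]

\begin{lemma}\label{lem:smooth}
For all $x,y$ one has $\frac1{2\ell}\|\nabla F(x)-\nabla F(y)\|^2\le B_F(x,y)\le\frac\ell2\|x-y\|^2$.
\end{lemma}
\begin{proof}
The upper bound follows by integrating $\nabla F$ from $y$ to $x$. Applied to $H=B_F(\cdot,y)$, whose gradient at $x$ is $e=\nabla F(x)-\nabla F(y)$, it gives $0\le H(x-e/\ell)\le H(x)-\|e\|^2/(2\ell)$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $D=F+G$ with $G$ proper, convex and lower semi-continuous, and let $x^+=\prox_{\beta G}(x-\beta\nabla F(x))$. Then, for all $y\in\dom G$,
\[
2\beta\big(D(x^+)-D(y)\big)\le\|x-y\|^2-\|x^+-y\|^2-(1-\beta\ell)\|x^+-x\|^2-2\beta B_F(y,x).
\]
\end{lemma}
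\begin{proof}
By (\ref{eq:prox}) and the definition of $B_F$,
\begin{align*}
G(x^+)-G(y)&\le\langle\beta^{-1}(x-x^+)-\nabla F(x),x^+-y\rangle,\\
F(x^+)-F(y)&=\langle\nabla F(x),x^+-y\rangle+B_F(x^+,x)-B_F(y,x).
\end{align*}
Add these, bound $B_F(x^+,x)$ by $\frac\ell2\|x^+-x\|^2$, and use $2\langle x-x^+,x^+-y\rangle=\|x-y\|^2-\|x^+-y\|^2-\|x^+-x\|^2$.
\end{proof}

The next lemma is the key step. It compares $v$ with the fixed vector $\hat v$. The minimizers of $D_a$, which move from one outer step to the next, play no role.

\begin{lemma}\label{lem:key}
Let $(\hat u,\hat v)$ be optimal, with $\hat a$ as in (\ref{eq:opt}). For all $a\in\R^d$ and $v\in\R^{d'}$,
\[
\|P(a-\alpha A^Tv)-\hat u\|^2\le\|a-\hat a\|^2+2\alpha^2\big(D_a(v)-D_a(\hat v)\big).
\]
\end{lemma}
\begin{proof}
Put $z=a-\alpha A^Tv$, $z'=a-\alpha A^T\hat v$ and $\hat z=\hat a-\alpha A^T\hat v$. Using in turn $A\hat u\in\partial g^\ast(\hat v)$, $\hat u=\nabla\varphi(\hat z)$, and Lemma~\ref{lem:smooth} with $\ell=1$, we obtain
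\begin{align*}
\alpha^2\big(D_a(v)-D_a(\hat v)\big)&\ge\varphi(z)-\varphi(z')-\langle\hat u,z-z'\rangle\\
&=B_\varphi(z,\hat z)-B_\varphi(z',\hat z)\\
&\ge\tfrac12\|P(z)-\hat u\|^2-\tfrac12\|a-\hat a\|^2.\qedhere
\end{align*}
\end{proof}

The main theorem of Chen and Loris \cite[Theorem~1]{CL} now follows. Pairs $w=(u,v)$ will be measured in the norm $\|w\|_m^2=m\beta\|u\|^2+\alpha^2\|v\|^2$.

\begin{theorem}\label{thm:main}
Let $0<\alpha<2/L$, $0<\beta<1/\|A\|^2$ and $m\ge1$, and suppose that an optimal pair exists. Then the sequence $w_n=(u_n,v_n)$ of Algorithm~\ref{alg} converges to an optimal pair. In particular, $u_n$ converges to a solution of (\ref{eq:problem}).
\end{theorem}
\begin{proof}
\emph{Descent.} Let $\hat w=(\hat u,\hat v)$ be any optimal pair. Let $w=(u,v)$ be arbitrary, and let $a,u^k,v^k$ be as in the computation of $T(w)$. Lemma~\ref{lem:key}, followed by Lemma~\ref{lem:step} for $D_a$, gives
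\begin{equation}\label{eq:chain}
\begin{aligned}
\beta\|u^{k+1}-\hat u\|^2-\beta\|a-\hat a\|^2
&\le2\alpha^2\beta\big(D_a(v^{k+1})-D_a(\hat v)\big)\\
&\le\alpha^2\|v^k-\hat v\|^2-\alpha^2\|v^{k+1}-\hat v\|^2-\delta\|v^{k+1}-v^k\|^2
\end{aligned}
\end{equation}
for $0\le k<m$, with $\delta=\alpha^2(1-\beta\|A\|^2)>0$. By Lemma~\ref{lem:smooth},
\[
s:=\langle\nabla f(u)-\nabla f(\hat u),u-\hat u\rangle=B_f(u,\hat u)+B_f(\hat u,u)\ge L^{-1}\|\nabla f(u)-\nabla f(\hat u)\|^2,
\]
so that $\|a-\hat a\|^2\le\|u-\hat u\|^2-\alpha(2-\alpha L)s$. Summing (\ref{eq:chain}) over $k$ and using the convexity of $\|\cdot-\hat u\|^2$, we get
\begin{equation}\label{eq:descent}
\|T(w)-\hat w\|_m^2\le\|w-\hat w\|_m^2-m\alpha\beta(2-\alpha L)s-\delta\sum_{k=0}^{m-1}\|v^{k+1}-v^k\|^2 .
\end{equation}

\emph{Limit.} By (\ref{eq:descent}), $\|w_n-\hat w\|_m$ decreases to some $r\ge0$, so $(w_n)$ has a limit point. Take $w=(u,v)$ to be such a point. As $T$ is continuous, both $w$ and $T(w)$ lie at distance $r$ from $\hat w$. Hence (\ref{eq:descent}) forces $\nabla f(u)=\nabla f(\hat u)$ and $v^k=v$ for all $k$. It follows that $a-\hat a=u-\hat u$ and that $T(w)=(p,v)$, where by (\ref{eq:prox})
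\begin{equation}\label{eq:p}
p=P(a-\alpha A^Tv)\quad\text{and}\quad Ap\in\partial g^\ast(v).
\end{equation}
From (\ref{eq:firm}) and the monotonicity of $\partial g^\ast$,
\[
\|p-\hat u\|^2\le\langle p-\hat u,a-\hat a\rangle-\alpha\langle Ap-A\hat u,v-\hat v\rangle\le\langle p-\hat u,u-\hat u\rangle .
\]
The equality of the two distances says that $\|p-\hat u\|=\|u-\hat u\|$, so this is possible only if $p=u$. Then (\ref{eq:p}) is condition (\ref{eq:opt}) for $w$, and $w$ is optimal. We may therefore take $\hat w=w$. The sequence $\|w_n-w\|_m$ is nonincreasing and has a subsequence tending to zero, so $w_n\to w$.
\end{proof}

The rest of this section is not needed for Theorem~\ref{thm:main}. A linear rate is obtained by keeping the last term of Lemma~\ref{lem:step}, which was discarded in (\ref{eq:chain}).

\begin{theorem}\label{thm:linear}
In the setting of Theorem~\ref{thm:main}, let $\hat w$ be an optimal pair. Suppose that $f$ is strongly convex with parameter $\mu>0$, and that all the functions $\psi_a$ are strongly convex with a common parameter $\sigma^2>0$. Then
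\[
\|w_{n+1}-\hat w\|_m^2\le\epsilon\,\|w_n-\hat w\|_m^2,\qquad
\epsilon=\max\{1-\mu\alpha(2-\alpha L),\,1-\beta\sigma^2\}<1 .
\]
\end{theorem}
\begin{proof}
We now have $s\ge\mu\|u-\hat u\|^2$ and $2B_{\psi_a}(\hat v,v^0)\ge\sigma^2\|v-\hat v\|^2$. Keeping the latter term in (\ref{eq:chain}) for $k=0$ turns (\ref{eq:descent}) into
\[
\|T(w)-\hat w\|_m^2\le\big(1-\mu\alpha(2-\alpha L)\big)\,m\beta\|u-\hat u\|^2+(1-\beta\sigma^2)\,\alpha^2\|v-\hat v\|^2 .\qedhere
\]
\end{proof}

Suppose that $f$ is strongly convex, that $h=0$ and that $\|A^Tv\|\ge\sigma\|v\|$ for all $v$. Then $\psi_a(v)=\frac12\|a/\alpha-A^Tv\|^2$ satisfies the hypothesis, and an optimal pair exists because $A$ is onto. This recovers \cite[Theorem~2]{CL} with the same constant. For general $h$, Theorem~\ref{thm:linear} proves the conjecture made after that theorem, read with a strong convexity parameter independent of $a$.

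It is also natural to return the last inner iterate instead of the average. For $h=0$ and quadratic $f$ this scheme is studied in \cite[Section~2.2]{KMMR}, in the cases $m=1$ and $m\to\infty$. The dual objective handles every $m$.

\begin{theorem}\label{thm:last}
Theorems~\ref{thm:main} and~\ref{thm:linear} remain true if $T(u,v)$ is redefined as $(u^m,v^m)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:step} with $y=x$ gives $D_a(v^m)\le\dots\le D_a(v^1)$. By Lemma~\ref{lem:key} at $v^m$, inequality (\ref{eq:chain}) therefore holds with $u^m$ in place of $u^{k+1}$, for every $k$. Summing gives (\ref{eq:descent}) for the new map, and the rest of both proofs is unchanged.
\end{proof}

\begin{remark}
If (\ref{eq:problem}) has solutions but no optimal pair, $(u_n)$ can be unbounded. On $\R^2$ take $f=0$, $A(x,y)=x$, $g$ the indicator function of $\{0\}$, and $h(x,y)=-2\sqrt{xy}$ for $x,y\ge0$, with $h=+\infty$ elsewhere. Every $(0,y)$ with $y\ge0$ is a solution. Let $m=\alpha=1$, $\beta=\frac12$, $u_0=(0,1)$ and $v_0=0$, and suppose that $u_n=(x_n,y_n)$ stays bounded.

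Here $g^\ast=0$, so $v_{n+1}-v_n=\frac12AP(u_n-A^Tv_n)\ge0$ and $v_n\ge0$. By the monotonicity of $P$ this increment is at most $\frac12AP(u_n)$, whence $v_n=O(n)$. Next, $u_n-A^Tv_{n+1}-u_{n+1}\in\partial h(u_{n+1})$. Subgradients of $h$ have nonpositive entries, so $y_{n+1}\ge y_n\ge1$. At a point with $y>0$ every subgradient has the form $-(t,1/t)$ with $t>0$. Thus $y_{n+1}-y_n=1/t_n$ with $0<t_n=x_{n+1}-x_n+v_{n+1}=O(n)$. This gives $y_n\to\infty$, a contradiction.
\end{remark}

\section{Conclusions}

The descent estimate behind the theorem of Chen and Loris has been reduced to the two inequalities in (\ref{eq:chain}). The first holds for every dual vector, however it was computed. The second is the usual estimate for a proximal gradient step, and it does not involve the outer loop. The role of the warm start is to let the terms $\|v^k-\hat v\|^2$ cancel between consecutive inner loops, just as they do within one loop.

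Because Lemma~\ref{lem:key} does not depend on the inner solver, it could be combined with other dual methods that satisfy a telescoping estimate. Such variants, as well as accelerated outer loops and variable step lengths, have not been examined here.

\end{document}
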